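# AN ALMOST LINEAR TIME GLOBAL METHOD FOR STABLE NONLINEAR LEAST SQUARES ON A LATTICE WITH RARE RANDOM GROSS ERRORS

Claude

*Autonomous unpublished manuscript*

## Abstract

A method is given for finding the global minimiser of $\|\phi(x)-b\|^2$ when the unknowns and observations are attached to $N$ sites of a lattice of fixed dimension, and each observation involves only neighbouring unknowns. The model $\phi$ is assumed to be smooth and to have a Lipschitz inverse. The errors in $b$ are independent and bounded, with bounded densities. Each is small except with probability at most $p$. There may be exponentially many local minimisers.

The method needs no starting point, and its answer is always correct. Let $\eta>0$, and let $p$ lie below a threshold which depends on $\eta$ but not on $N$. Then, with any prescribed probability less than one, accuracy $\varepsilon$ is reached in $O(N^{1+\eta}+N\,\mathrm{polylog}(N/\varepsilon))$ real operations.

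On some problems of this class the Levenberg-Marquardt method needs of the order of $\sqrt N$ iterations to approach any stationary point, whatever damping and forcing terms are used.

## 1. Introduction

We consider large sparse nonlinear least squares problems in which the unknowns are spread over a region and each observation is local. The adjustment of a survey network with control points throughout is typical. In a large data set, a fixed fraction of the observations will be grossly wrong. Each gross error can leave a large residual, near which the sum of squares need not be convex. The number of such places grows in proportion to the size of the problem.

Wright and Holt [18] made a single Levenberg-Marquardt step cheap for sparse problems by truncating the LSQR iteration of Paige and Saunders [16]. They proved that limit points are stationary, and that convergence can be made quadratic when the residual vanishes. For large residuals their evidence on the speed of the method was numerical. This leaves the question of whether a large-residual problem can be solved, in the sense of finding the least squares estimate itself, at a cost roughly proportional to its size.

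Later complexity results mostly concern stationary points. Marumo, Okuno and Takeda [13] bound the number of Jacobian-vector products by a multiple of $\varepsilon^{-2}$, and Yudin and Gasnikov [19] give lower bounds of that order for methods of Gauss-Newton type. For general functions with Lipschitz gradient, a power of $1/\varepsilon$ is unavoidable even in two variables (Hollender and Zampetakis [12]). Cortild and Cartis [6] obtain smoothed bounds for the Gauss-Newton method, including a nonconvex case in which every local minimiser is global.

Less is known about global minimisers. Cutting the network into blocks, as in Hochbaum and Maass [11], approximates the least value only to within a small multiple of $N$. The formulations of Bienstock and Muñoz [3] are exponential in the treewidth, which is of order $\sqrt N$ for a square grid. Semidefinite relaxation is exact for certain special models when the noise is uniformly small (Rosen, Carlone, Bandeira and Leonard [17]). The closest work in spirit is that of Gamarnik, Goldberg and Weber [10], who use decay of correlations to find near-optimal solutions of discrete network problems with random costs.

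We show that the global minimiser can be found in almost linear time, with polylogarithmic dependence on the accuracy. This holds for every smooth local lattice model with a Lipschitz inverse, provided that the errors are independent, bounded and of bounded density, and that gross errors have a small enough constant probability. We know of no earlier polynomial bound for this class in two or more dimensions. For arbitrary bounded errors the problem is NP-hard.

The difficulty is that the nonconvex places interact. Among so many of them, some will have two almost equally good local solutions, or one which is almost degenerate. The choice there depends on distant data, and so on other nonconvex places. We therefore work on a sequence of increasing length scales. Each residual has its own damping term, which acts only outside a region already proved to contain the solution. The damping makes the objective convex in all but a thin set of unknowns. Isolated parts of that set are searched exhaustively and then damped in their turn.

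Several ideas are borrowed. The induction over scales follows the analysis of random operators by Fröhlich and Spencer [8]. The removal of isolated clusters goes back to Gács [9], and was used for decoding by Bravyi and Haah [4]. Local treatment of strong nonlinearities appears in Cai and Keyes [5]. Beier and Vöcking [2] used random data to separate the best solution of a discrete problem from its competitors. Our continuous counterpart uses the change of variables of Minty [14].

The algorithm is described in Section 2, and Section 3 proves that its answer is correct. The main result is Theorem 13 in Section 4, which bounds the cost. Section 5 contains the lower bounds and a discussion of the assumptions.

## 2. Outline of the algorithm

### 2.1 Statement of the problem

Let $\Lambda$ be a rectangular box of $N$ sites in $\mathbb Z^D$. Distances between sites are measured in the maximum norm. We write $B(v,t)$ for the set of sites within distance $t$ of $v$, and $[v]=B(v,1)$.

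Site $v$ carries a vector $x_v$ of between 1 and $d$ unknowns, and a vector $b_v$ of at most $d$ observations. The index $i$ will denote a scalar observation. We wish to minimise

$$F(x)=\sum_{v\in\Lambda}F_v(x),\qquad F_v=\|f_v\|^2,\qquad f_v(x)=\phi_v(x_{[v]})-b_v .$$

Any longer fixed range of interaction can be reduced to this one by grouping sites. The assumptions are as follows.

**(A1)** $\|\phi_v(0)\|\le M$. The first and second derivatives of $\phi_v$ are bounded by $M$, and the second derivative has Lipschitz constant $M$.

**(A2)** $\|\phi(x)-\phi(z)\|\ge\nu\|x-z\|$ for all $x$ and $z$, where $\nu>0$.

**(A3)** $b=\phi(x^\dagger)+e$ for some fixed unknown $x^\dagger$, where $\|x^\dagger_v\|\le M$ and $|e_i|\le M$.

**(A4)** The $e_i$ are independent, have densities bounded by $\rho$, and satisfy $\Pr(|e_i|>s)\le p$.

An error larger than $s$ is called *gross*. The stability condition (A2) holds automatically if every unknown is also observed directly with a fixed positive weight. It implies that $F$ attains its least value $F^*$, and that the Jacobian satisfies $\|Jq\|\ge\nu\|q\|$.

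A *minimiser* is global unless it is called local. Norms without subscripts are 2-norms. The letter $C$ denotes constants depending only on $D,d,M,\nu$, while $C_\rho$ may also depend on $\rho$. An *operation* is a real arithmetic operation, comparison or square root, or an evaluation of one $\phi_v$ with its first two derivatives.

### 2.2 Local damping

Lemma 1 will provide an integer $A$ such that every minimiser satisfies $\|x_v\|\le A$ for all $v$. Put

$$\hat F_v=\chi F_v+(1-\chi)\,C\,(1+\|x_{[v]}\|^2).$$

Here $\chi$ is a fixed, compactly supported, piecewise polynomial $C^3$ function of $x_{[v]}$ with values in $[0,1]$, equal to 1 when $\|x_w\|\le A+2$ for all $w\in[v]$. The constant is chosen so that $\hat F_v\ge F_v$. There is then a constant $L\ge1$ which bounds both the Hessian of $\hat F_v$ and its Lipschitz constant. We set $\ell=9\cdot3^DL$.

Let $\pi$ be the $C^2$ function which vanishes for $t\le1$ and has $\pi''(t)=\min\{4(t-1),4\}$ for $t\ge1$. To *anchor* term $v$ at $y$ with radius $\delta$ is to replace it by

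$$\hat F_v(x)+2L\delta^2\,\pi\big(\|x_{[v]}-y\|/\delta\big).\tag{2.1}$$

The anchor is *valid* if $\|x_{[v]}-y\|\le\delta$ for every minimiser $x$.

The Hessian of the damping term lies between $0$ and $8LI$. It is at least $2LI$ at distance $2\delta$ or more from $y$. Hence, for a valid anchor and any minimiser $x^*$, the Hessian $H_v$ of (2.1) satisfies

$$\|H_v\|\le9L,\qquad H_v\succeq\nabla^2F_v(x^*)-3L\delta I\tag{2.2}$$

at every point.

### 2.3 The algorithm

Stage $k$ uses the parameters

$$R_k=128^kR_0,\qquad\gamma_k=2^{-k}\gamma_0,\qquad E_k=\exp(\gamma_kR_k),$$

so that $E_{k+1}=E_k^{64}$. The subscripts on $R$ and $E$ are dropped when $k$ is fixed.

At this stage there is a set $U_k$ of *unresolved* sites. There is also an objective $\Phi_k$, which is the sum of the terms (2.1) for anchored $v$ and of $\hat F_v$ for the others.

For a set $K$ of sites, let $K^j$ consist of the sites within distance $jR$ of $K$. A nonempty set $K$ is a *cluster* if its diameter is at most $R$ and $K^{30}\cap U_k=K$. Distinct clusters are more than $30R$ apart. For a cluster $K$ and a vector $z$, define

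$$W_z(u)=\min\{\Phi_k(x):\ x_K=u,\ \ x=z\text{ outside }K^{30}\},$$

and let $X_z(u)$ be the point at which the minimum is attained. Finally let $\sigma(K,h)=\ell d|K|h^2$.

**0:** For each $v$, search for a vector $z$ on $B(v,r+1)$, with entries in $s\mathbb Z$ and with $\|z_w\|\le M+1$, such that $\|f_w(z)\|\le C_0s$ for all $w\in B(v,r)$. If there is one, anchor term $v$ at $z_{[v]}$ with radius $\delta_0$. Let $U_0$ be the union of the sets $[v]$ over the terms left unanchored. Set $k:=0$.

**1:** If $U_k$ is empty and $E_k\ge1/\varepsilon$, go to 4.

**2:** For each cluster $K$, do the following.

(a) Let $Q$ be the cube in which each unknown on $K$ ranges over $[-A,A]$. Divide $Q$ into unit cubes and set $h:=1$.

(b) Compute $W_0$ to within $E^{-28}$ at the centre of each remaining cube. Discard the cubes whose value exceeds the least by more than $\sigma(K,h)$. If $h>E^{-12}$, bisect the remaining cubes in every coordinate, halve $h$, and repeat (b).

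(c) Let $\hat u$ be the first remaining centre, and compute $y$ within $E^{-9}$ of $X_0(\hat u)$. *Accept* $K$ if every remaining centre is within $E^{-9}$ of $\hat u$, and the principal submatrix of $\nabla^2F(y)$ on $K^6$ is at least $2E^{-6}I$.

**3:** For each accepted $K$, anchor every term $v$ for which $[v]$ meets $K^6$ at $y_{[v]}$, with radius $E^{-7}$, replacing any earlier anchor. Remove the accepted clusters from $U_k$ to obtain $U_{k+1}$. Set $k:=k+1$ and go to 1.

**4:** For each $v$, minimise $\Phi_k$ over the unknowns in $B(v,3R)$, with the others set to zero. Compute the solution to within $E^{-2}$ and return its block at $v$.

### 2.4 Implementation notes

The constants $C_0,\delta_0,r,s,\gamma_0$ are fixed in Lemma 3. They depend only on $D,d,M,\nu$.

We write $a\lesssim b$ for $a\le CR_k^C\,b$. Since $\log E_k=64^k\gamma_0R_0$, the integer $R_0$ can be taken so large that each of the finitely many factors $CR_k^C$ arising below is at most $E_k^{1/4}$ for all $k$. We assume this throughout, together with $E_0\ge2$ and $E_0^{-7}\le\delta_0$. Section 4 may require $R_0$ to be larger still.

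Terms which do not involve $K^{30}$ add only a constant to $W_0$, and are omitted in step 2. All choices are made by fixed rules from the terms which remain.

The inner minimisations in steps 2 and 4 will be shown to have Hessians between $E^{-1}I$ and $\ell I$. Their dimensions and their gradients at the origin are $\lesssim1$. The ellipsoid method [15] solves such a problem, to an accuracy which is any fixed power of $1/E$, in time polynomial in the dimension and $\log E$. Each inner minimisation therefore costs $\lesssim1$ operations.

For the analysis we let the stages continue indefinitely, ignoring step 1.

## 3. Convergence properties

In this section only (A1)–(A3) are assumed. We first show that stability can be localised.

**LEMMA 1.** *There is a constant $\kappa>0$ with the following property. For a nonempty set $P$ of sites, let $\theta_v=\exp(-\kappa\,\mathrm{dist}(v,P))$. Then for all $x$ and $z$,*

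$$\sum_v\theta_v\|x_v-z_v\|^2\le C\sum_v\theta_v\|\phi_v(x)-\phi_v(z)\|^2,\tag{3.1}$$

$$\sum_v\theta_v\|x_v-z_v\|^2\le C\Big(\sum_v\theta_v\|f_v(z)\|^2+F(x)-F^*\Big).\tag{3.2}$$

PROOF. Put $\Delta=x-z$, and denote the common left side by $S$. For $0<t<1$ let $P_t=\{v:\theta_v>t\}$. Call $v$ inner if $[v]\subset P_t$, and mixed if $[v]$ meets both $P_t$ and its complement. For $\kappa\le1$, the set of $t$ for which $v$ is inner has length at most $\theta_v$. The set for which it is mixed has length at most $3\kappa\theta_v$. The sum of these lengths lies between $\theta_v$ and $3\theta_v$.

Apply (A2) to $z$ and the vector which equals $x$ on $P_t$ and $z$ elsewhere. This gives

$$\nu^2\sum_{P_t}\|\Delta_v\|^2\le\sum_{\rm inner}\|\phi_v(x)-\phi_v(z)\|^2+M^2\sum_{\rm mixed}\|\Delta_{[v]}\|^2 .$$

After integration over $t$, the last term is at most $C\kappa S$. For all small $\kappa$ we obtain (3.1), with constant $2/\nu^2$.

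Next let $x'$ equal $z$ on $P_t$ and $x$ elsewhere. Cancelling the common terms in $F(x)-F(x')\le F(x)-F^*$ gives

$$\sum_{\rm inner,\ mixed}\|f_v(x)\|^2\le2\sum_{\rm inner,\ mixed}\|f_v(z)\|^2+2M^2\sum_{\rm mixed}\|\Delta_{[v]}\|^2+F(x)-F^*.$$

Integrate, and use (3.1) with $\phi(x)-\phi(z)=f(x)-f(z)$. The result is (3.2) with an extra term $C\kappa S$ on the right, where $C$ does not depend on $\kappa$. For small $\kappa$ this term can be absorbed on the left. □

Note that $\sum_v\theta_v^{1/4}\le C|P|$. Taking $z=0$ and $P=\{v\}$ in (3.2) gives the bound $A$ used in Section 2.2.

For a matrix partitioned by sites, put

$$\|H\|_\gamma=\max_v\sum_we^{\gamma\,\mathrm{dist}(v,w)}\|H_{vw}\|.$$

This norm is submultiplicative, and it bounds the 2-norm of a symmetric matrix. We write $H_\Omega$ for the principal submatrix on a set $\Omega$ of sites.

Fix a minimiser $x^*$. Let $\mathcal H_k$ be the convex set of matrices $H=\sum_vH_v$ in which each $H_v$ is symmetric, acts on the unknowns in $[v]$, and has norm at most $9L$, and in which (2.2) holds for each term anchored at stage $k$. Such matrices satisfy $\|H\|\le\ell$, and $\|H\|_\gamma\le C$ for $\gamma\le1$. We shall prove the following by induction on $k$.

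**PROPERTY 2.**

(a) All anchors at stage $k$ are valid.

(b) If $H\in\mathcal H_k$ and $\Omega\cap U_k=\emptyset$, then $H_\Omega$ is positive definite and $\|H_\Omega^{-1}\|_{\gamma_k}\le E_k$.

By (a), $\Phi_k\ge F$, with equality at every minimiser of $F$. The two functions therefore have the same minimisers and the same least value. Also, every Hessian of $\Phi_k$ lies in $\mathcal H_k$, so (b) gives the convexity claimed in Section 2.4.

**LEMMA 3.** *The constants $C_0,\delta_0,r,s,\gamma_0$ can be chosen so that Property 2 holds for $k=0$, and every site of $U_0$ is within distance $r+1$ of a gross error.*

PROOF. Let $s\le1/d$. If $B(v,r)$ contains no gross error, then rounding $x^\dagger$ gives a vector $z$ as required in step 0, for a suitable $C_0$. This proves the last assertion.

Suppose that any such $z$ is found, and extend it by zero. By (3.2), every minimiser satisfies

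$$\|x_{[v]}-z_{[v]}\|^2\le C(s^2+e^{-\kappa r/2}).$$

Given $\delta_0\le1$, choose $r$ and $s$ so that this is at most $\delta_0^2$, and so that $C_0s\le\delta_0$. The anchor is then valid, and $\|f_v(x^*)\|\le(1+M)\delta_0$. Thus (2.2) gives $H_v\succeq2J_v^TJ_v-C\delta_0I$, where $J_v$ is the Jacobian of $f_v$ at $x^*$.

A vector $q$ which vanishes on $U_0$ involves only anchored terms. Hence, for small $\delta_0$,

$$q^THq\ge2\|Jq\|^2-C\delta_0\|q\|^2\ge\nu^2\|q\|^2 .$$

The inverse now decays exponentially, as in [7]. Indeed, in the series $H_\Omega^{-1}=\ell^{-1}\sum_j(I-H_\Omega/\ell)^j$, only the terms with $2j\ge\mathrm{dist}(v,w)$ contribute to the $(v,w)$ block. That block has norm at most $\nu^{-2}(1-\nu^2/\ell)^{\mathrm{dist}(v,w)/2}$. So $\|H_\Omega^{-1}\|_{\gamma_0}\le C\le E_0$ for a suitable $\gamma_0\le1$. □

In the next three lemmas, Property 2 is assumed at stage $k$.

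**LEMMA 4.** *Let $\Omega\cap U_k=\emptyset$, and suppose that $\nabla\Phi_k$ vanishes on $\Omega$ at both $x$ and $x'$. Then for $v\in\Omega$,*

$$\|x_v-x'_v\|\le CE\max_{w\notin\Omega}e^{-\gamma_k\mathrm{dist}(v,w)}\|x_w-x'_w\|.$$

PROOF. The mean $H$ of the Hessian along the segment from $x$ to $x'$ lies in $\mathcal H_k$. We have

$$(x-x')_\Omega=-H_\Omega^{-1}H_{\Omega,\Lambda\setminus\Omega}\,(x-x')_{\Lambda\setminus\Omega},$$

and the matrix on the right has $\gamma_k$-norm at most $CE$. □

**LEMMA 5.** *Let $K$ be a cluster and let $\bar x$ be any minimiser.*

(i) *Step 2(b) never discards a cube containing $\bar x_K$.*

(ii) *The centre $u$ of each cube of side $h$ which is kept satisfies $F(X_{\bar x}(u))\le F^*+2\sigma(K,h)$.*

(iii) *If the first test in step 2(c) is passed, then $\|\bar x_{[v]}-y_{[v]}\|\le E^{-7}$ whenever $[v]$ meets $K^6$.*

PROOF. Apply Lemma 4 to $X_0(u)$ and $X_{\bar x}(u)$, with $\Omega=K^{30}\setminus K$. Within distance 2 of $K$, these vectors differ by $\lesssim E^{-29}$. Since $\nabla W_z(u)$ is the part of $\nabla\Phi_k(X_z(u))$ on $K$, it follows that

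$$\|\nabla W_0-\nabla W_{\bar x}\|\lesssim E^{-29}.$$

The diameter of $Q$ is $\lesssim1$. Hence, apart from an additive constant, the computed values agree with $W_{\bar x}$ to within $2E^{-28}$. Since $h>E^{-12}/2$, we also have $4E^{-28}\le\sigma/2$.

Now $W_{\bar x}\ge F^*$ everywhere. At the centre of a cube containing $\bar x_K$ we have $W_{\bar x}\le F^*+\sigma/8$, because $\nabla\Phi_k(\bar x)=0$ and the Hessian is bounded by $\ell$. This proves (i). It also shows that each centre which is kept has $W_{\bar x}\le F^*+2\sigma$. Since $F\le\Phi_k$, (ii) follows.

If the first test is passed, then (i) gives $\|\bar x_K-\hat u\|\lesssim E^{-9}$. By Lemma 4, the vectors $\bar x$ and $X_0(\hat u)$ differ on $K^7$ by $\lesssim E^{-8}+E^{-22}$. This gives (iii). □

**LEMMA 6.** *Property 2 holds at stage $k+1$.*

PROOF. Part (a) follows from Lemma 5(iii). Radii never increase, so $\mathcal H_{k+1}\subset\mathcal H_k$.

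Let $H\in\mathcal H_{k+1}$ and $\Omega\cap U_{k+1}=\emptyset$. For an accepted cluster $K$, every term involving $K^6$ has radius $E^{-7}$. By (2.2), Lemma 5(iii) and the second test in step 2(c),

$$H_{K^6}\succeq(2E^{-6}-CE^{-7})I\succeq E^{-6}I.\tag{3.3}$$

Split $\Omega$ into $Y=\Omega\setminus U_k$ and $Z=\Omega\cap U_k$, so that $Z$ lies in the union of the accepted clusters. The Schur complement

$$\Sigma=H_Z-H_{ZY}H_Y^{-1}H_{YZ}$$

satisfies $\|\Sigma\|_{\gamma_k}\lesssim E$. Let $\Sigma_0$ be its block diagonal part, with one block for each cluster.

Take a unit vector $u$ supported on $K\cap Z$. Let $q$ equal $u$ on $Z$, equal $-H_Y^{-1}H_{YZ}u$ on $Y$, and vanish elsewhere. Write $q=q'+q''$, where $q'$ is the part on $K^6$. Property 2(b) gives $\|q''\|\lesssim E\cdot E^{-6}$. The vector $Hq$ vanishes on $Y$, which contains the support of $q''$. Using (3.3), we obtain

$$u^T\Sigma u=q^THq=q'^THq'-q''^THq''\ge\tfrac12E^{-6}.$$

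Each cluster has diameter at most $R$, so $\|\Sigma_0^{-1}\|_{\gamma_k}\lesssim E^7$.

Clusters are more than $30R$ apart, and $\gamma_{k+1}=\gamma_k/2$. Therefore

$$\|\Sigma-\Sigma_0\|_{\gamma_{k+1}}\le E^{-15}\|\Sigma\|_{\gamma_k}\lesssim E^{-14}.$$

It follows that $\Sigma$ is positive definite, and a Neumann series gives $\|\Sigma^{-1}\|_{\gamma_{k+1}}\lesssim E^7$. Hence $H_\Omega$ is positive definite. The formula for a partitioned inverse gives $\|H_\Omega^{-1}\|_{\gamma_{k+1}}\lesssim E^9$, so this norm is at most $E_{k+1}$. □

**THEOREM 7.** *Assume (A1)–(A3). If $B(v,3R_k)$ does not meet $U_k$, then the vector computed for $v$ as in step 4 is within $1/E_k$ of $x^*_v$. If the algorithm stops, then $F$ has a unique minimiser $x^*$, and the output satisfies $\max_v\|x_v-x_v^*\|\le\varepsilon$.*

PROOF. Lemma 4 with $\Omega=B(v,3R)$ shows that the error is $\lesssim E^{-2}$. If $U_k$ is empty, then $\Phi_k$ is strictly convex by Property 2(b), so its minimiser is unique. □

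## 4. The problem with random errors

### 4.1 Introduction

We now assume (A4) as well. Two things must be shown: that clusters are rarely rejected, and that step 2(b) keeps few cubes. Both follow from estimates for the set

$$S(\tau)=\{x:F(x)\le F^*+\tau\}.$$

This set is defined by the original problem, so no conditioning on the history of the algorithm is needed.

### 4.2 The size of the set of near-minimisers

Let $T$ be the convex hull of $\phi(S(\tau))$. For a set $I$ of scalar observations, let $T_I$ be the projection of $T$ onto those coordinates.

**LEMMA 8.** *If $|I|=j\ge1$, then*

$$\mathbb E\,\mathrm{vol}_j(T_I)\le C_\rho^{\,j}\,(\tau/j)^{j/2}(1+\tau/j)^{j/2}.$$

PROOF. Fix the data outside $I$. Let $G\subset\mathbb R^{2j}$ be the compact set of pairs $(b_I,y)$ such that $b$ is allowed by (A3) and $y$ lies in the corresponding set $T_I$.

Suppose that $x$ and $x'$ are within $\tau$ of optimal for data $b$ and $b'$ respectively. Compare each point with the other, and add the two inequalities. This gives

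$$(\phi(x)-\phi(x'))^T(b-b')\ge-\tau.$$

Taking convex combinations, we find that $(y-y')^T(b_I-b'_I)\ge-\tau$ for any two pairs in $G$. In particular, if $y+b_I=y'+b'_I$, then $\|b_I-b'_I\|^2\le\tau$.

Now use (3.2) with $z=0$, taking for $P$ the sites which carry $I$. This shows that $\|y+b_I\|^2\le C(j+\tau)$ on $G$.

The map $(b_I,y)\mapsto(b_I,y+b_I)$ preserves volume. So the volume of $G$ is at most the product of the volumes of two $j$-dimensional balls, with squared radii $\tau$ and $C(j+\tau)$. A ball of radius $t$ has volume at most $(Ct^2/j)^{j/2}$, and the density of $b_I$ is at most $\rho^j$. The result follows. □

For a set $K$ of sites and $0<h\le1$, let $n(K,h)$ count the vectors with entries in $h(\mathbb Z+\frac12)$ which are restrictions to $K$ of points of $S(2\sigma(K,h))$. By Lemma 5(ii), this bounds the number of cubes of side $h$ which are kept.

**LEMMA 9.** *For each fixed $K$ and $h$, $\ \mathbb E\,n(K,h)\le C_\rho^{|K|}$.*

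PROOF. Put $\tau=2\sigma(K,h)$, and take the weights $\theta$ of Lemma 1 with $P=K$. For an observation $i$ at site $v$, put $t_i=h\theta_v^{-1/4}$. Let $\Pi=\prod_i[0,t_i)$.

Choose a maximal family $x^1,\dots,x^a$ in $S(\tau)$ for which the boxes $\phi(x^c)+\Pi$ are disjoint. Adding a segment to a convex set increases its volume by the length of the segment times the volume of the projection along it. Applying this to each coordinate in turn gives

$$a\le\frac{\mathrm{vol}(T+\Pi)}{\mathrm{vol}\,\Pi}=\sum_I\frac{\mathrm{vol}_{|I|}(T_I)}{\prod_{i\in I}t_i},$$

where the empty set contributes 1.

We have $\sum_ih/t_i\le C|K|$ and $\tau\le C|K|h^2$. By Lemma 8, the expectation of the right side is at most

$$1+\sum_{j\ge1}\frac{(C_\rho|K|)^j}{j!}\Big(1+\frac{|K|}j\Big)^j\le\exp\big((C_\rho+1)|K|\big).$$

By maximality, each $x\in S(\tau)$ satisfies $|\phi_i(x)-\phi_i(x^c)|\le t_i$ for some $c$ and all $i$. Then (3.1) gives

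$$\|x_K-x_K^c\|^2\le Ch^2\sum_v\theta_v^{1/2}\le C|K|h^2 .$$

The dimension of $x_K$ lies between $|K|$ and $d|K|$. Comparison of volumes shows that such a ball contains at most $C^{|K|}$ points of a grid of mesh $h$. Hence $n(K,h)\le C^{|K|}a$. □

### 4.3 The eventual disappearance of unresolved sites

Call observation $i$ *loose* at stage $k$ if $\phi_i$ varies by more than $E^{-21/2}$ on $S(E^{-23})$. Lemma 8 with $j=1$ and Markov's inequality give

$$\Pr(i\text{ is loose})\le C_\rho/E.\tag{4.1}$$

**LEMMA 10.** *A cluster $K$ is accepted if no observation in $K^{31}$ is loose.*

PROOF. Suppose that $x\in S(E^{-23})$ agrees with $x^*$ outside $K^{30}$. Then (A2) gives $\|x-x^*\|\lesssim E^{-21/2}$, and so

$$\|x-x^*\|<E^{-10}.\tag{4.2}$$

For the last value of $h$ we have $2\sigma\le E^{-23}$. By Lemma 5(ii) and (4.2), every remaining centre is within $E^{-10}$ of $x^*_K$. The first test is therefore passed.

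Suppose that a unit vector $q$ supported on $K^6$ had $q^T\nabla^2F(x^*)q\le E^{-4}$. Taylor's theorem would give

$$F(x^*+E^{-10}q)-F^*\le\tfrac12E^{-24}+CE^{-30}\le E^{-23},$$

contrary to (4.2). By Lemma 5(iii), the matrix in the second test is therefore at least $(E^{-4}-CE^{-7})I$, and this test is also passed. □

Let $p_k=\max_v\Pr(v\in U_k)$. By Lemma 3, $p_0\le Cp$.

**LEMMA 11.** *The event $v\in U_k$, and the anchor of term $v$ at stage $k$, depend only on the data in $B(v,R_k/3)$.*

*Let $0<\zeta\le\frac12$ and $c_k=2(128\cdot63R_k)^{2D}$. If $R_0$ is large enough in terms of $\rho$ and $\zeta$, and $p$ is then small enough, we have*

$$p_k\le\zeta^{2^k}/c_k\quad\text{for all }k.\tag{4.3}$$

PROOF. The first assertion holds for $k=0$ when $R_0\ge3(r+1)$. What happens at $v$ during stage $k$ is determined by the data, anchors and unresolved sites within distance $40R_k$. Since $40R_k+R_k/3\le R_{k+1}/3$, the assertion follows by induction.

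Suppose that $v\in U_{k+1}$, and put $K=U_k\cap B(v,31R_k)$. If $K$ has diameter at most $R_k$, then it is a cluster which was rejected. In that case $B(v,32R_k)$ contains a loose observation. Otherwise $B(v,31R_k)$ contains two sites of $U_k$ more than $R_k$ apart, and for any given pair of such sites these two events are independent. By (4.1), for large $R_0$,

$$p_{k+1}\le(63R_k)^{2D}p_k^2+E_k^{-1/2}.$$

If (4.3) holds for $k$, the first term is at most $\zeta^{2^{k+1}}/(2c_{k+1})$. For large $R_0$ the second term obeys the same bound for all $k$, since $\log E_k=64^k\gamma_0R_0$. The case $k=0$ of (4.3) holds for small $p$. □

### 4.4 Almost linear cost

The cost of searching a cluster is exponential in its number of sites. The next lemma shows that large clusters are rare enough to pay for this.

**LEMMA 12.** *Given $C_1\ge1$ and $0<\alpha<1$, the constants $\zeta,R_0,p$ can be chosen, in that order and independently of $N$, so that (4.3) holds and, for every $k$,*

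$$\sum_KC_1^{|K|}\Pr(K\subset U_k)^\alpha\le CN\,2^{-\alpha2^{k-1}}.$$

*The sum is over all nonempty sets $K$ of diameter at most $R_k$.*

PROOF. Partition $\mathbb Z^D$ into nested cubic cells, with side $R_j$ at level $j$. Let $n_j$ be the number of cells of level $j$ which meet $K$. By choosing cells whose indices have the same parities, we find at least $2^{-D}n_j$ sites of $K$ at mutual distances greater than $R_j$. Since $U_k\subset U_j$, Lemma 11 gives

$$\Pr(K\subset U_k)\le p_j^{\,2^{-D}n_j},\qquad0\le j\le k.$$

The same probability is also at most $p_k$. Combine these bounds with exponents $2^{-j-2}$ and $\frac12$ respectively, noting that the exponents sum to less than 1. With $\mu=2^{-D-2}\alpha$, (4.3) then gives

$$C_1^{|K|}\Pr(K\subset U_k)^\alpha\le2^{-\alpha2^{k-1}}w_k(K),\qquad w_k(K)=C_1^{|K|}\,p_0^{\mu n_0}\prod_{j=1}^k\zeta^{\mu n_j}.$$

Let $Z_j$ be the largest value, over cells of level $j$, of the sum of $w_j(K)$ over the nonempty subsets $K$ of the cell. The weights multiply over disjoint cells, so

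$$Z_0\le(1+C_1)^{R_0^D}p_0^\mu,\qquad Z_{j+1}\le\zeta^\mu(1+Z_j)^{128^D}.$$

Choose $\zeta\le\frac12$ with $\zeta^\mu2^{128^D}\le1$. Next choose $R_0$ as in Lemma 11. Finally choose $p$ so small that (4.3) holds and $Z_0\le1$. Then $Z_j\le1$ for all $j$.

A set of diameter at most $R_k$ lies in a block of $2^D$ adjacent cells of level $k$. At most $2^DN$ such blocks meet $\Lambda$, and the sum of $w_k$ over the subsets of one block is at most $2^{2^D}$. □

**THEOREM 13.** *Fix $D,d,M,\nu$, and let $s>0$ be given by Lemma 3. For every $\rho$ and every $\eta>0$ there are constants $p>0$, $R_0$ and $C'$, independent of $N$, with the following property. Let a problem satisfy (A1)–(A4), and let $0<\varepsilon,\beta<\frac12$.*

(a) *Almost surely $F$ has a unique global minimiser $x^*$, and the algorithm stops with $\max_v\|x_v-x^*_v\|\le\varepsilon$.*

(b) *With probability at least $1-\beta$, the number of operations is at most*

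$$C'\Big(\frac N\beta\Big)^{1+\eta}+C'N\Big(\log\frac N{\varepsilon\beta}\Big)^{C'}.$$

(c) *For each site $v$, there is an estimate which uses only the data within distance $C'\log^7(1/(\varepsilon\beta))$ of $v$, and which is within $\varepsilon$ of $x_v^*$ with probability at least $1-\beta$.*

PROOF. Put $\alpha=\eta/(1+\eta)$. If $K$ is a cluster at stage $k$, the number of evaluations of $W_0$ made for it is at most

$$(2A)^{d|K|}+2^{d|K|}\sum_hn(K,h).$$

The sum has $\lesssim1$ terms, and each evaluation costs $\lesssim1$ operations, as does step 2(c). By Lemma 9, the cost is bounded by a random variable $Y_{k,K}$, defined whether or not $K$ is a cluster, such that

$$\mathbb E\,Y_{k,K}\le CR_k^C\,C_1^{|K|}.$$

The constant $C_1\ge1$ does not depend on $R_0$ or $p$. Choose $\zeta,R_0,p$ by Lemma 12.

By (4.3),

$$\Pr(U_k\ne\emptyset)\le N2^{-2^k}.\tag{4.4}$$

Together with Theorem 7, this proves (a).

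Let $Y$ be the total cost of searching clusters. Since $t^{1-\alpha}$ is subadditive, Hölder's inequality and Lemma 12 give

$$\mathbb E\,Y^{1-\alpha}\le\sum_k\sum_K(\mathbb E\,Y_{k,K})^{1-\alpha}\Pr(K\subset U_k)^\alpha\le CN\sum_kR_k^C\,2^{-\alpha2^{k-1}}\le C'N.$$

Step 0 costs at most $CN$ operations. Finding the clusters at stage $k$ and carrying out step 3 cost $\lesssim|U_k|$ operations, and by (4.3) the sum of these costs has expectation at most $C'N$. Since $1/(1-\alpha)=1+\eta$, Markov's inequality bounds all this work by the first term in (b), with probability at least $1-\beta/2$.

By (4.4), and since $E_k\ge2^{2^k}$, step 4 is reached with $2^k\le C\log(N/(\varepsilon\beta))$ with probability at least $1-\beta/2$. Its cost is at most $CNR_k^C$, and $R_k=2^{7k}R_0$. This gives the second term in (b).

For (c), take the least $k$ with $2^k\ge\log_2(1/(\varepsilon\beta))$, and compute the vector of step 4 at $v$, provided that $B(v,3R_k)$ does not meet $U_k$. By Lemma 11, this uses only the data in $B(v,4R_k)$. The proviso fails with probability at most $(7R_k)^Dp_k\le\beta$. When it holds, Theorem 7 gives the required accuracy. □

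## 5. Discussion and examples

### 5.1 Comparison with the Levenberg-Marquardt method

The first example shows that (A1)–(A4) do not make the problem convex, and do not make the method of [18] fast.

EXAMPLE I. Let $\omega$ be a smooth function with $\omega(t)=t$ for $|t|\le1$ and $|\omega|\le1.2$, whose derivative has compact support. Give each site one unknown and two observations, with

$$\phi_v(x)=(1,0)+\int_0^{x_v}(-\sin\omega(t),\ \cos\omega(t))\,dt.$$

Take $x^\dagger=0$. Let each error be uniform on $[-s,s]$ with probability $1-p$, and uniform on $[-2,2]$ otherwise. For any $s,p\in(0,1)$, assumptions (A1)–(A4) hold with $\nu=\cos1.2$, $\rho=1/(2s)$ and an absolute constant $M$.

**PROPOSITION 14.** *In Example I, fix $s$, $p$ and $\beta>0$. There is a constant $c>0$ such that, for all large $N$, the following hold with probability at least $1-\beta$.*

(i) *$F$ has at least $2^{cN}$ local minimisers.*

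(ii) *Started at $x^\dagger$, the Levenberg-Marquardt method needs at least $c\sqrt N$ steps to come within $\frac14$ of any stationary point in the maximum norm. This holds for every choice of damping parameters and of numbers of LSQR iterations.*

PROOF. For $|x_v|\le1$ we have $\phi_v=(\cos x_v,\sin x_v)$. If $b_v$ is near $(-\frac12,0)$, then $F_v(0)>F_v(\pm1)$, so $F_v$ has a local minimiser on each side of zero. With probability tending to 1, this happens at a positive fraction of the sites. This proves (i).

Since $J^TJ=I$, LSQR solves each subproblem in one iteration. The step for damping parameter $\lambda$ is $-J^Tf/(1+\lambda^2)$.

Suppose that $b_v=t(\cos a,\sin a)$, with $0<t\le t_0\le1$ and $\frac12\le a\le1$. Then $(J^Tf)_v=t\sin(x_v-a)$ for $|x_v|\le1$. This has no zero with $|x_v|<\frac12$, and each step changes $x_v$ by at most $t_0$. At least $1/(4t_0)$ steps are therefore needed.

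The sector just described has area $t_0^2/4$, and the density of $b_v$ on it is at least $p^2/16$. The probability that no $b_v$ lies in it is at most $\exp(-Np^2t_0^2/64)$. Taking $t_0$ to be a large multiple of $N^{-1/2}$ proves (ii). □

The method of [18] thus uses at least of the order of $N^{3/2}$ operations on this example. Theorem 13 gives the global minimiser in fewer, and does so for coupled models as well.

### 5.2 The assumptions

Some hypothesis on the errors is needed.

EXAMPLE II. It is NP-hard to minimise $\sum a_{jk}t_jt_k$ over $t_j=\pm1$, where the sum is over the edges of a two-layer square grid and $a_{jk}\in\{-1,0,1\}$ (Barahona [1]).

Let $V\ge0$ be smooth, vanish only at $\pm1$, and equal $t^2$ for $|t|\ge2$. Let $\psi$ be smooth, with $|\psi|\le1$ and $\psi(t)=\mathrm{sign}\,t$ for $|t|\ge\frac12$. Take $b=0$ and $x^\dagger=0$. For a large enough constant $C$, let the components of $\phi$ be

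$$t_j,\qquad\big(C+V(t_j)-t_j^2\big)^{1/2},\qquad\big(2+a_{jk}\psi(t_j)\psi(t_k)\big)^{1/2}.$$

Then (A1)–(A3) hold with $D=2$ and absolute constants. Apart from a constant,

$$F=\sum V(t_j)+\sum a_{jk}\psi(t_j)\psi(t_k).$$

A multilinear function on a cube attains its least value at a vertex, so the minimisers of $F$ are exactly the optimal sign vectors. Without (A4), it is therefore NP-hard to locate a minimiser to within $\frac12$ in the maximum norm.

Theorem 13 does not cover unbounded errors, such as Gaussian ones. Nor does it cover parameters shared by all observations, or networks whose stability constant $\nu$ tends to zero with $N$. The threshold $p$ supplied by the proof is very small, and the constant $C'$ is very large. The theorem describes how the cost grows with the size of the problem and the accuracy. We report no numerical tests and make no claim that the algorithm is practical as it stands.
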